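# Sample Complexity Bounds for Estimating the Slater Constant of Constrained Markov Decision Processes with Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Buckley, Papathanasiou and Spanopoulos (2025) solve Constrained Markov Decision Processes (CMDPs) with $d$ constraints under strict feasibility, given the Slater constant $\zeta^*$. They ask how hard it is to estimate $\zeta^*$ from a generative model. We show that on large state spaces the cost grows linearly in $d$, up to logarithms, until it saturates. Let $H=1/(1-\gamma)$. For CMDPs with $Z$ state-action pairs, at most $A$ actions per state and a fixed number $h\le H$ of decisions per trajectory, the minimax sample complexity of estimating $\zeta^*$ within $\epsilon$ is
$$\tilde\Theta\left(\min\left\{Z,\ A^hd,\ \frac{A^hH^2}{\epsilon^2}\right\}\frac{H^3}{\epsilon^2}\right).$$
The lower bound holds for all adaptive algorithms, and also for testing feasibility. With no restriction on states or decisions, $d$ constraints still multiply the single-constraint complexity by $\tilde\Omega(\min\{d,H^2/\epsilon^2\})$, up to a polylogarithmic change in accuracy.

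## 1 Introduction

In many reinforcement learning problems the agent must collect reward while meeting several safety or budget requirements. CMDPs express each requirement as a threshold on an expected discounted return (Altman, 1999). The Slater constant $\zeta^*$ is the largest margin by which one policy can clear all thresholds at once. Its sign determines whether the problem is feasible, and its size governs the cost of satisfying the constraints exactly.

When the dynamics are available only through a generative model, $\zeta^*$ is unknown. Buckley et al. (2025) use it to set the parameters of their strictly feasible algorithm, and leave the difficulty of estimating it open. Their analysis also pays a factor $d$ for a union bound over a net of Lagrange multipliers.

Since $\zeta^*$ is a single number, and one trajectory evaluates all constraints together, one might expect its estimation to cost only a factor $\log d$. We show that this is false. For this task, a union bound over a net of multipliers is optimal up to logarithms, unless it is cheaper to sample the entire model.

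Our contributions are the following:

- We give an estimator of $\zeta^*$ whose cost, at fixed decision depth, depends only polylogarithmically on the number of states (Theorem 1).
- We construct CMDPs in which $2k$ constraints force the learner to pay for $\Omega(k)$ copies of any hard single-constraint problem (Theorem 2).
- We deduce matching lower bounds at fixed decision depth, for the Slater constant and for the optimal constrained value (Theorem 3 and Corollary 1).
- For unrestricted CMDPs, we show that $\epsilon^{-2}$ constraints raise the exponent of $1/\epsilon$ in the sample complexity by exactly two (Theorem 4).

## 2 Related Work

For one constraint, Vaswani et al. (2022) estimate $\zeta^*$ within a factor of two from $\tilde O(ZH^3/\zeta^{*2})$ samples. With several reward functions, known bounds that are at least linear in $Z$ can be logarithmic in $d$. HasanzadeZonuzy et al. (2021) obtain such a bound for CMDPs. Wang (2026) shows that $\tilde\Theta(ZH^3\min\{|\mathcal S|,\log (ed)\}/\epsilon^2)$ samples are necessary and sufficient to learn good policies for all convex combinations of $d$ rewards. The $\tilde O(ZH^3/\epsilon^2)$ part of Theorem 1 is therefore to be expected. To our knowledge, no lower bound polynomial in $d$ was known for estimating $\zeta^*$.

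Values can be much cheaper to estimate than policies. Kearns et al. (2002) estimate optimal values at a cost independent of $Z$, and Kong and Valiant (2018) estimate the optimal regression error from a number of samples sublinear in the dimension. Our estimator combines multilevel Monte Carlo for nested expectations (Giles, 2008; Syed and Wang, 2023) with Maurey's sparsification, which Wang (2026) also uses. At depth one, our problem is a nonsmooth conditional stochastic optimization problem. For such problems Hu et al. (2020) prove an $\epsilon^{-4}$ rate, with lower bounds for biased gradient oracles. Our lower bounds allow arbitrary use of the samples.

The lower bound borrows three ideas. Periodically modulated Gaussians come from lattice smoothing and continuous LWE (Micciancio and Regev, 2007; Bruna et al., 2021). Subspaces with no concentrated vectors come from Kashin representations (Lyubarskii and Vershynin, 2010). Our simulation lemma is the coupling of Maurer et al. (2007), used in the spirit of the query composition theorems of Ben-David and Blais (2020) and Chakraborty et al. (2023).

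## 3 Problem Formulation

### 3.1 CMDP Definition

A CMDP has a finite state space $\mathcal S$, action sets $\mathcal A_s$ of size between $1$ and $A$ (where $A\ge2$), and a transition kernel $\mathcal P$. It also has an initial distribution $\rho$, a discount factor $\gamma\in[1/2,1)$, reward and constraint functions $r,c_1,\dots,c_d$ with values in $[0,1]$, and thresholds $b_i\in[0,H]$. We write $Z=\sum_s|\mathcal A_s|$, which equals $|\mathcal S||\mathcal A|$ for a common action set.

For a function $f$ on state-action pairs, $V_f^\pi$ is its expected discounted sum under $\pi$, and $V_f^*,Q_f^*$ are the optimal values. Policies may be randomized and history dependent. The Slater constant is
$$\zeta^*=\max_\pi\min_{i\in[d]}\{V_{c_i}^\pi(\rho)-b_i\}.$$
It is negative exactly when the CMDP is infeasible. For $d=1$, estimating it is the same as estimating the optimal value of an unconstrained MDP.

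### 3.2 Bounded & Unbounded Depth Settings

A *decision state* is a state with at least two actions. A CMDP has **depth** at most $h$ if every possible trajectory from $\rho$ makes at most $h$ visits to decision states. Between decisions the process can follow an arbitrary Markov chain. Depth one includes constrained contextual bandits with delayed outcomes, and $h=\infty$ imposes no restriction.

### 3.3 Sample Complexity

The learner knows $h$ and everything about the CMDP except $\mathcal P$. A query $(s,a)$ returns an independent draw from $\mathcal P(\cdot|s,a)$, and queries may be adaptive.

Fix $A$ and $\gamma$. Let $\mathcal N_h(Z,d,\epsilon)$ be the smallest query budget that suffices to estimate $\zeta^*$ within $\epsilon\in(0,H]$ with probability $9/10$, on every CMDP with at most $Z$ pairs, $d$ constraints and depth at most $h$. Taking medians gives confidence $1-\delta$ at a factor $O(\log(1/\delta))$. We write
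$$\kappa=\min\{d,H^2/\epsilon^2\},\qquad \ell=\log(ZAdH^2/\epsilon).$$
The letter $C$ denotes a large universal constant that may change between occurrences.

## 4 Methodology

### 4.1 Saddle-point Formulation

The attainable value vectors form the convex hull of those of the deterministic stationary policies (Altman, 1999). Let $\Sigma_d$ be the probability simplex. The minimax theorem gives
$$\zeta^*=\min_{\lambda\in\Sigma_d}g(\lambda),\qquad g(\lambda)=V^*_{\lambda^\top\mathbf c}(\rho)-\lambda^\top\mathbf b.\tag{1}$$

### 4.2 Our approach

For the upper bound, we estimate $g$ on a net of multipliers, from samples that do not depend on the multiplier. For the lower bound, we make the minimization in (1) compute a global function of many hidden signs.

- Each **hidden sign** records whether a small MDP, called a block, has high or low value. Learning one sign is expensive.
- Each block has an **exit action** whose value is linear in $\lambda$. The choice between entering and exiting creates a product of the sign with this linear function.
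- Minimizing over $\lambda$ turns these products into an **$\ell_1$ norm** $\|Ux\|_1$, where the signs encode $x$ and $U$ is a known dense matrix.
- A **periodic modulation** of the law of $x$ changes this norm, while leaving every set of $k$ coordinates almost unchanged in distribution.

## 5 Algorithm

We treat discounting as stopping with probability $1-\gamma$ after each step, in a terminal state $\dagger$ of value $0$. A *segment* from $(s,a)$ plays this pair and continues until the process stops or reaches a decision state. A segment from $\rho$ starts at a draw from $\rho$, and is empty if that draw is a decision state. Let $s'$ be the endpoint of a segment, and $X$ the sum of $\lambda^\top\mathbf c$ over the pairs played.

Let $\Lambda$ consist of the points of $\Sigma_d$ whose coordinates are multiples of $1/J$, where $J=\lceil8H^2\log(4Z)/\epsilon^2\rceil$.

> **Algorithm 1: Multilevel estimation of the Slater constant**
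>
> Every call uses fresh samples, and evaluates all $\lambda\in\Lambda$ on those same samples.
>
> **Mean**$(z,t)$, where $z$ is a pair or $\rho$: For $j=0,\dots,t+3$, average $Y_j$ over $9(t+4)4^{t+3-j}$ segments from $z$. Here $Y_0=X+\mathrm{Val}(s',0)$, and $Y_j=\mathrm{Val}(s',j)-\mathrm{Val}(s',j-1)$ for $j\ge1$. Return the sum of the averages.
>
> **Val**$(s,t)$: If $s=\dagger$, return $0$. Otherwise take, for each action $a$, the median of $\lceil C(t+\log A)\rceil$ calls of Mean$((s,a),t)$. Return the largest median, clipped to $[0,H]$.
>
> **Output:** $\min_{\lambda\in\Lambda}\{\hat V_\lambda-\lambda^\top\mathbf b\}$, where $\hat V_\lambda$ is the median of $\lceil C\log(2|\Lambda|)\rceil$ calls of Mean$(\rho,\lceil\log_2(H/\epsilon)\rceil)$.

**Theorem 1 (Guarantees for the estimator).** *For all $Z,d,h$ and $\epsilon\in(0,H]$,*
$$\mathcal N_h(Z,d,\epsilon)\le\min\left\{C\ell Z,\ (C\ell^3)^{h+2}A^h\kappa\right\}\frac{H^3}{\epsilon^2}.$$

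The Slater constant of the empirical CMDP attains the first term, and Algorithm 1 attains the second. The proof is in Appendix A.

Theorem 1 supplies the input needed by Buckley et al. Suppose $\zeta^*>0$. Run the estimator with accuracy $\epsilon_j=H2^{-j}$ and failure probability $\delta/(2j^2)$, for $j=1,2,\dots$, until the estimate satisfies $\hat\zeta\ge3\epsilon_j$. With probability $1-\delta$ this happens by the time $\epsilon_j\le\zeta^*/4$, and then $\hat\zeta-\epsilon_j\in[\zeta^*/2,\zeta^*]$. The cost is at most $\tilde O(ZH^3/\zeta^{*2})$, which their strict feasibility bound absorbs.

## 6 Hardness Amplification

**Definition 1 (Hard pair).** A *block* is an MDP with one reward function $f$ taking values in $[-1/2,1/2]$, and a root state that has at most $A-1$ actions and is never re-entered. Its *value* is $V_f^*$ at the root. A *$(\Delta,q,\eta)$-hard pair* consists of finitely supported distributions $\mu_+,\mu_-$ on blocks that differ only in their kernels, such that:

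1. Blocks from $\mu_+$ have value at least $\Delta$, and blocks from $\mu_-$ have value at most $-\Delta$.
2. For every test making at most $q$ queries, the acceptance probabilities under $\mu_+$ and $\mu_-$ differ by at most $\eta$.

We call the difference in acceptance probabilities the *advantage* of the test.

**Theorem 2.** *There is a universal constant $k_0$ such that the following holds for all integers $k\ge k_0$. Set*
$$R=4\sqrt{\log k},\qquad L=\lceil10^4R^8\rceil,\qquad\eta=\frac1{2\cdot10^5L}.$$
*Suppose there is a $(\Delta,q,\eta)$-hard pair with $0<\Delta\le H/(2\sqrt k)$, whose blocks have $Z_0$ pairs and at most $h-1$ decisions after the root. Then*
$$\mathcal N_h\left(CkLZ_0,\ 2k,\ \frac{\Delta}{2\cdot10^5R^4}\right)\ge\frac{kq}{200}.$$

*Proof sketch.* We draw $x$ from a Gaussian or a modulated Gaussian and encode it in the signs of $O(kL)$ blocks. The Slater constant reveals $\|Ux\|_1$ accurately enough to identify the distribution. However, a learner with few queries can be simulated by reading only $k$ signs, and any $k$ signs have almost the same law in both cases. Appendix B gives the full proof.

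## 7 Bounded Depth Bounds

**Theorem 3.** *For $1\le h\le H$, $Z\ge C$, $d\ge1$ and $\epsilon\le H/C$,*
$$\mathcal N_h(Z,d,\epsilon)\ge\frac{\min\{Z,A^h\kappa\}}{C\ell^{16}}\cdot\frac{H^3}{\epsilon^2}.$$
*The same lower bound holds for (a) distinguishing $\zeta^*\ge\epsilon$ from $\zeta^*\le-\epsilon$, and (b) returning a number in $[\zeta^*/2,\zeta^*]$ under the promise $\zeta^*\in[\epsilon,53\epsilon]$.*

*Proof sketch.* We apply Theorem 2 to trees with about $A^h$ leaves. In a high block, one unknown leaf has a slightly better exit distribution, and checking a leaf takes about $H^3/\Delta^2$ queries. Appendix C gives the full proof.

For fixed $h$, Theorems 1 and 3 match up to logarithms. As an example, take $h=1$, constant $A$ and $H$, and $Z=\epsilon^{-2}$. One constraint costs $\tilde\Theta(\epsilon^{-2})$ samples, whereas $\epsilon^{-2}$ constraints cost $\tilde\Theta(\epsilon^{-4})$.

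The factor $d$ also appears alongside the strict feasibility rate $H^5/(\epsilon\zeta)^2$.

**Corollary 1.** *Fix $h\le H$, and let $Z\ge C$ and $\epsilon,\zeta\le H/C$. Among depth-$h$ CMDPs with $\zeta^*\in[\zeta,2\zeta]$, estimating the optimal constrained reward within $\epsilon$ has minimax sample complexity*
$$\tilde\Theta\left(\min\left\{Z,\ A^hd,\ \frac{A^hH^4}{\epsilon^2\zeta^2}\right\}\frac{H^5}{\epsilon^2\zeta^2}\right).$$

## 8 Unbounded Depth Bounds

Let $\mathcal N(d,\epsilon)=\sup_Z\mathcal N_\infty(Z,d,\epsilon)$ be the complexity over all finite CMDPs. Sparse sampling shows that $\mathcal N(1,\epsilon)$ is finite (Kearns et al., 2002). We can compare $\mathcal N(d,\cdot)$ with $\mathcal N(1,\cdot)$ without knowing either one.

**Theorem 4.** *For every integer $k$ with $k_0\le k\le\min\{d/2,H^2/\epsilon^2\}$,*
$$\mathcal N\left(d,\frac{\epsilon}{C\log^2k}\right)\ge\frac{k\,\mathcal N(1,\epsilon)}{C\log^8k\,\log^2(2H/\epsilon)}.$$
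*Conversely, for all $d$ and $\epsilon\le H$,*
$$\mathcal N(d,\epsilon)\le\frac{CAH^3\log^3(AdH^2/\epsilon)}{\epsilon^2}\left(1+\mathcal N\left(1,\frac{\epsilon}{5H}\right)\right).$$

*Proof sketch.* A minimax argument extracts a hard pair from the hardest single-constraint problem, and Theorem 2 amplifies it. The converse runs multiplicative weights against a local planner. Appendix D gives the full proof.

Fix $A$ and $\gamma$, and let $\alpha=\limsup_{\epsilon\to0}\log\mathcal N(1,\epsilon)/\log(1/\epsilon)$. By Theorem 4, the corresponding exponent for $d=\lceil\epsilon^{-a}\rceil$ is at least $\alpha+a$ when $0<a\le2$. It is exactly $\alpha+2$ when $a\ge2$.

| Result | Constraints | Setting | Samples for estimating $\zeta^*$ |
|---|---|---|---|
| Vaswani et al. (2022) | $1$ | factor-two estimate | $\tilde O(ZH^3/\zeta^{*2})$ |
| Buckley et al. (2025) | $d$ | any | left open |
| **Theorems 1 and 3** | $d$ | fixed depth $h\le H$ | $\tilde\Theta(\min\{Z,A^h\kappa\}H^3/\epsilon^2)$ |
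| **Theorems 1 and 3** | $d$ | unrestricted depth, $Z\le A^{\lfloor H\rfloor}\kappa$ | $\tilde\Theta(ZH^3/\epsilon^2)$ |
| **Theorem 4** | $\epsilon^{-2}$ | unrestricted depth and $Z$ | exponent $\alpha+2$ |

*Table 1: Sample complexity of Slater constant estimation.*

## 9 Discussion

Two features of a CMDP combine to produce the factor $d$. A decision converts a small difference in value into a large change in occupancy. The constraints then couple these changes across many states. With no decisions, $O(H^2\log(2d)/\epsilon^2)$ trajectories suffice. With one constraint, the states can be subsampled as in Algorithm 1.

Our lower bounds concern the Slater constant, feasibility and the optimal value. They do not show that $d$ must multiply $Z$ in the policy learning bounds of Buckley et al. Indeed, the growth in $d$ stops once the cost reaches $\tilde\Theta(ZH^3/\epsilon^2)$. We have not optimized the logarithmic factors, and those in Theorem 1 grow with $h$.

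## 10 Conclusion

We determined the sample complexity of estimating the Slater constant at fixed decision depth, up to logarithms. It is linear in the number of constraints until $d$ reaches $\min\{Z/A^h,H^2/\epsilon^2\}$, and the linear lower bound persists at unbounded depth. It remains open whether $\tilde O(d)$ times the single-constraint cost also suffices at unbounded depth when $d\ll H^2/\epsilon^2$.

## A Proofs for the Estimator (proof of Theorem 1)

*Proof.* **First term.** Draw $N=C\ell H^3/\epsilon^2$ samples from each pair, and let $\hat\zeta$ be the Slater constant of the empirical CMDP.

By Carathéodory's theorem, $\zeta^*$ is attained by a mixture of at most $d+1$ deterministic stationary policies. Apply Lemma 1(i) to each of these policies and each $c_i$. A union bound gives $\hat\zeta\ge\zeta^*-\epsilon$ with probability $0.95$.

Next let $\lambda^*$ attain the minimum in (1), and set $f=\lambda^{*\top}\mathbf c$. Lemma 1(ii) with $\omega=\epsilon/(2H)$ gives, with probability $0.95$,
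$$\hat V_f^*(\rho)\le\hat V_{f_p}^{\hat\pi}(\rho)\le V_{f_p}^{\hat\pi}(\rho)+\epsilon/2\le V_f^*(\rho)+\epsilon.$$
Applying (1) to the empirical CMDP yields $\hat\zeta\le\zeta^*+\epsilon$.

**Second term.** We may assume $A^h\le Z$, since otherwise the first term is smaller. Then $h=O(\ell)$, so every level $t$ called by Algorithm 1 is $O(\ell)$.

Draw $J$ independent indices from $\lambda^*$, and let $\lambda\in\Lambda$ be their empirical distribution. Each function $c_i-b_i/H$ takes values in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,
$$|(\lambda-\lambda^*)^\top(\mathbf c-\mathbf b/H)|\le\epsilon/(2H)\quad\text{at all } Z\text{ pairs}.$$
Hence $\zeta^*\le\min_\Lambda g\le\zeta^*+\epsilon/2$. Moreover,
$$\log|\Lambda|\le\min\{d\log(J+1),\ J\log d\}\le C\kappa\ell^2.$$

Fix $\lambda$ and put $f=\lambda^\top\mathbf c$. By the Bellman equation, the mean of $X+V_f^*(s')$ is $Q_f^*(z)$ for a segment from a pair $z$, and $V_f^*(\rho)$ for a segment from $\rho$. The length of a segment is dominated by a geometric variable of mean $H$, so $\mathbb EX^2\le2H^2$.

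The *rank* of an endpoint is the largest possible number of visits to decision states starting from it, and $\dagger$ has rank $0$. We show by induction on $m$ that, at rank at most $m$, Val$(s,t)$ has mean squared error at most $H^24^{-t}$ and expected cost at most $W_m4^tH$, where $W_m=(CA\ell^3)^m$. The case $m=0$ is immediate.

Suppose the segments from $z$ end at rank at most $m$. The expectations of the $Y_j$ telescope, so Mean$(z,t)$ has bias at most $H2^{-t-3}$. The triangle inequality in $L^2$ gives $\mathbb EY_j^2\le9H^24^{-j}$, so its variance is at most $H^24^{-t-3}$. By Markov's inequality,
$$\Pr\left[\text{Mean}(z,t)\text{ has error greater than }H2^{-t-1}\right]\le1/8.\tag{2}$$
Its expected cost is at most
$$\sum_{j=0}^{t+3}9(t+4)4^{t+3-j}(H+2W_m4^jH)\le C\ell^2W_m4^tH.$$

At a state of rank $m+1$, (2) implies that all medians in Val have error at most $H2^{-t-1}$, except with probability $4^{-t}/2$. After clipping, the mean squared error is at most $H^24^{-t}$. Val makes $O(A\ell)$ calls of Mean, which completes the induction.

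By (2) and a union bound, all $\hat V_\lambda$ have error at most $\epsilon/2$ with probability $0.95$. The output is then within $\epsilon$ of $\zeta^*$. The expected cost is at most $C\kappa\ell^4W_hH^3/\epsilon^2$. Aborting at twenty times this bound adds failure probability at most $0.05$. ∎

**Lemma 1 (Li et al., 2020; Vaswani et al., 2022; restated in Lemmas 2, 4 and 5 of Buckley et al., 2025).** *Fix a reward $f$ with values in $[0,1]$, and $\omega,\delta\in(0,1)$. Let $\ell'=\log(ZAH/(\omega\delta))$, and form the empirical kernel from $N\ge CH\ell'$ samples per pair. Each of the following holds with probability at least $1-\delta$.*

*(i) For a fixed deterministic stationary policy $\pi$, $\|\hat V_f^\pi-V_f^\pi\|_\infty\le C\sqrt{H^3\ell'/N}$.*

*(ii) Let $f_p$ be $f$ plus independent uniform $[0,\omega]$ noise at each pair, and let $\hat\pi$ be empirically optimal for $f_p$. Then $\|\hat V_{f_p}^{\hat\pi}-V_{f_p}^{\hat\pi}\|_\infty\le C\sqrt{H^3\ell'/N}$.*

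The cited statements use a common action set. To apply them, we pad the action sets with known zero-reward self-loops. These need no samples and change neither $V_f^*$ nor $\hat V_f^*$.

## B Proofs for Hardness Amplification (proof of Theorem 2)

*Proof.* Put $n=1000k$, $\beta=\Delta/R$ and $\epsilon=\Delta/(2\cdot10^5R^4)$. Note that $e^{-R^2/2}=k^{-8}$. Take $U,\nu_0,\nu_1,\theta_0,\theta_1$ from Lemma 2 below. The columns $u_1,\dots,u_n\in\mathbb R^k$ of $U$ have norm at most $1$.

**Step 1: the hidden signs.** Under hypothesis $\sigma\in\{0,1\}$, draw $x\sim\nu_\sigma$. Given $x$, draw independent signs $y_{j,m}\in\{\pm1\}$ for $j\in[n]$ and $m\in[L]$, with mean $x_j/R$ clipped to $[-1,1]$. Define
$$w=Ux,\qquad\tilde w=\frac RL\sum_{j,m}y_{j,m}u_j.$$
Let $\mathcal E$ be the event that $\|x\|_\infty$, $\|w\|_\infty$ and $\|U^\top\mathrm{sign}(w)\|_\infty$ are all at most $R$, and that
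$$\|\tilde w-w\|_\infty\le\frac1{100R^2},\qquad\left|\frac{\|w\|_1}k-\theta_\sigma\right|\le\frac1{100R^2}.$$

For large $k_0$, we have $\Pr[\mathcal E]\ge0.99$ under both hypotheses:

- By Lemma 2, each coordinate of $x$ and $w$ has density at most twice the standard Gaussian density. It exceeds $R$ in absolute value with probability at most $4k^{-8}$.
- The signs of $w$ are independent and uniform. Hoeffding's inequality gives $\Pr[|\langle u_j,\mathrm{sign}(w)\rangle|>R]\le2k^{-8}$.
- Given $x$ with $\|x\|_\infty\le R$, the vector $\tilde w$ has mean $w$. The rows of $U$ are unit vectors, so Hoeffding's inequality gives $\Pr[|\tilde w_i-w_i|>R^2/\sqrt L]\le2k^{-8}$. Also $R^2/\sqrt L\le1/(100R^2)$.
- The variance of $\|w\|_1/k$ is at most $2/k$. The last condition therefore fails with probability $O(R^4/k)$.

**Step 2: the CMDP.** Fix an orthonormal basis $o_1,\dots,o_k$ of $\mathbb R^k$ such that
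$$|\langle o_i,u\rangle|\le R/\sqrt k\quad\text{for all } i\text{ and all }u\in\{u_1,\dots,u_n,e_1,\dots,e_k\}.\tag{3}$$
Such a basis exists, because a uniformly random basis violates each inequality with probability at most $2k^{-8}$. Let $\mathcal K$ be the convex hull of the $2k$ vectors $\pm ko_i$. It contains $[-1,1]^k$, since $\sum_i|\langle v,o_i\rangle|\le\sqrt k\|v\|_2\le k$ on that cube.

We build an MDP with a reward $f_v$ that is affine in $v\in\mathcal K$. An *exit of value $\phi$* is an action leading to its own absorbing state, with reward $\phi/H$ on the action and in that state.

- For each $(j,m)$ and each sign $\pm$, include an independent block drawn from $\mu_{\pm y_{j,m}}$, with its own reward $f$. Add to its root an exit of value $\pm\beta\langle u_j,v\rangle$.
- For each $i\in[k]$ and each sign $\pm$, include a *penalty root* with two exits, of values $\beta$ and $\pm\beta v_i$.

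The distribution $\rho$ spreads mass $1/2$ uniformly over the $2nL$ block roots, and mass $1/2$ uniformly over the $2k$ penalty roots.

By (3), every exit value is at most $\Delta\sqrt k\le H/2$ in absolute value. Thus $c_{i,\pm}=1/2+f_{\pm ko_i}$ takes values in $[0,1]$. These are the $2k$ constraints, each with threshold $H/2$, and we set $r=0$. The CMDP has at most $CkLZ_0$ pairs and depth at most $h$. Only the kernels inside the blocks are random.

**Step 3: the Slater constant.** By (1), $\zeta^*=\min_{v\in\mathcal K}D(v)$, where $D(v)=V_{f_v}^*(\rho)$. Writing $V_{j,m,\pm}$ for the block values,
$$D(v)=\frac1{4nL}\sum_{j,m,\pm}\max\{V_{j,m,\pm},\ \pm\beta\langle u_j,v\rangle\}+\frac\beta{4k}\sum_{i,\pm}\max\{1,\pm v_i\}.$$

Exactly one of the two blocks indexed by $(j,m)$ comes from $\mu_+$. Call its value $V_{j,m}^{\rm hi}$. Entering this block and exiting the other shows that their two terms sum to at least
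$$V_{j,m}^{\rm hi}-\beta y_{j,m}\langle u_j,v\rangle.$$
Equality holds when $|\langle u_j,v\rangle|\le R$, because both exit values then lie in $[-\Delta,\Delta]$. In particular it holds at $v=0$. Therefore
$$D(v)-D(0)\ge-\frac\beta{4nR}\langle\tilde w,v\rangle+\frac\beta{4k}\sum_i(|v_i|-1)_+,\tag{4}$$
with equality whenever $\|U^\top v\|_\infty\le R$.

On $\mathcal E$ we have $\|\tilde w\|_\infty\le2R$, so $\tilde w_iv_i\le|\tilde w_i|+2R(|v_i|-1)_+$. Since $n\ge2k$, the right side of (4) is at least $-\beta\|\tilde w\|_1/(4nR)$ for every $v$. At $v=\mathrm{sign}(w)\in\mathcal K$, (4) is an equality and the penalty vanishes. Hence
$$-\frac\beta{4nR}\|\tilde w\|_1\le\zeta^*-D(0)\le-\frac\beta{4nR}\langle\tilde w,\mathrm{sign}(w)\rangle.$$

On $\mathcal E$, both $\|\tilde w\|_1$ and $\langle\tilde w,\mathrm{sign}(w)\rangle$ are within $k/(50R^2)$ of $k\theta_\sigma$. Also $\beta k/(4nR)=50R^2\epsilon$. Setting $z_\sigma=-50R^2\epsilon\,\theta_\sigma$ and using Lemma 2(ii), we obtain
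$$|\zeta^*-D(0)-z_\sigma|\le\epsilon\ \text{ on }\mathcal E,\qquad25\epsilon\le z_1-z_0\le50\epsilon.\tag{5}$$

**Step 4: indistinguishability.** Consider a test for $\sigma$ that makes $T\le kq/100$ queries. By Lemma 3, it can be simulated exactly while reading at most $2nL\eta+T/q\le k/50$ of the signs $y_{j,m}$ in expectation. Abort the simulation if it tries to read more than $k$ signs. This changes each acceptance probability by at most $0.02$.

Fix the simulation's internal randomness, so that it becomes a decision tree of depth at most $k$. Given $x$, the probability of reaching a particular leaf depends on at most $k$ coordinates of $x$. By Lemma 2(i), the probabilities of that leaf under the two hypotheses have ratio in $[0.99,1.01]$. It follows that
$$\text{every test with at most }kq/100\text{ queries has advantage at most }0.05.\tag{6}$$

Now suppose an estimator has accuracy $\epsilon$ and budget at most $kq/200$. Run it on our CMDP. Run it again on the same kernel with every constraint replaced by $1/2+f_0$, where the Slater constant is $D(0)$. By (5), the difference of the two outputs is within $3\epsilon$ of $z_\sigma$ with probability at least $0.79$. This identifies $\sigma$ with advantage at least $0.58$, contradicting (6). ∎

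**Lemma 2 (Hiding an $\ell_1$ norm).** *Let $k\ge k_0$, $n=1000k$ and $R=4\sqrt{\log k}$. Let $\nu_0$ be the standard Gaussian law on $\mathbb R^n$. There are a $k\times n$ matrix $U$ with orthonormal rows and a law $\nu_1$ on $\mathbb R^n$ with the following properties.*

*(i) For every $I\subseteq[n]$ with $|I|\le k$, the density of $x_I$ under $\nu_1$ relative to $\nu_0$ lies in $[0.99,1.01]$ everywhere.*

*(ii) Under either $\nu_\sigma$, the coordinates of $w=Ux$ are i.i.d. and symmetric, with density at most twice the standard Gaussian density $\varphi$. The means $\theta_\sigma=\mathbb E_{\nu_\sigma}|w_1|$ satisfy $1/(2R^2)\le\theta_0-\theta_1\le1/R^2$.*

*Proof.* Let $G$ be an $n\times k$ standard Gaussian matrix, and let $G_I$ be its submatrix on a set $I$ of $k$ rows. Each of the inequalities
$$s_{\min}(G)\ge\sqrt n-\sqrt k-t,\qquad\|G_I\|\le2\sqrt k+t$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt n/4$. Since $\binom nk\le(1000e)^k\le e^{n/64}$, some $G$ satisfies $s_{\min}(G)\ge0.7\sqrt n$ and $\|G_I\|\le0.35\sqrt n$ for all $I$. Let the rows of $U$ be an orthonormal basis of its column space. Then
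$$\|(U^\top z)_{I^c}\|_2^2\ge\tfrac12\|z\|_2^2\quad\text{for all }z\in\mathbb R^k\text{ and }|I|\le k.\tag{7}$$

Let $\nu_1$ have density $F/\mathbb E_{\nu_0}F$ relative to $\nu_0$, where
$$F(x)=\prod_{i=1}^k(1+\cos(Rw_i))=\sum_{z\in\{0,\pm1\}^k}2^{-\|z\|_2^2}\exp\left(\mathrm iR\langle U^\top z,x\rangle\right).$$
Integrate out $x_{I^c}$ using the Gaussian characteristic function. By (7),
$$\left|\mathbb E_{\nu_0}[F\mid x_I]-1\right|\le\sum_{z\ne0}2^{-\|z\|_2^2}e^{-R^2\|z\|_2^2/4}=(1+k^{-4})^k-1\le2k^{-3}.$$
The case $I=\emptyset$ bounds the normalizing constant in the same way. This proves (i).

Under $\nu_0$, the vector $w$ is standard Gaussian. Under $\nu_1$, its coordinates are therefore independent with density $\varphi(t)(1+\cos Rt)/(1+e^{-R^2/2})$. With $\psi(t)=t\varphi(t)$, two integrations by parts give
$$\int_{\mathbb R}|t|\varphi(t)\cos(Rt)\,dt=-\frac{2\psi'(0)}{R^2}-\frac2{R^2}\int_0^\infty\psi''(t)\cos(Rt)\,dt.$$
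The last integral tends to zero by the Riemann–Lebesgue lemma. Thus $R^2(\theta_0-\theta_1)\to2\varphi(0)=\sqrt{2/\pi}$ as $k\to\infty$. This limit lies in $(1/2,1)$, which proves (ii). ∎

**Lemma 3 (Simulating queries by reading signs).** *Fix $M$ signs, and draw $M$ independent blocks from the corresponding members of a $(\Delta,q,\eta)$-hard pair. Any algorithm making at most $T$ queries to these blocks can be simulated exactly by a procedure that reads at most $M\eta+T/q$ signs in expectation.*

*Proof.* For a query-answer history $\tau$ of one block, let $p_\pm(\tau)$ be the probability that a block from $\mu_\pm$ gives those answers to those queries. Put $p_\wedge=\min\{p_+,p_-\}$. For a fixed next query, write $\tau a$ for the history extended by answer $a$. Since $\sum_ap_\pm(\tau a)=p_\pm(\tau)$, we have $\sum_ap_\wedge(\tau a)\le p_\wedge(\tau)$.

Simulate each block separately. While its sign is unread, answer $a$ with probability $p_\wedge(\tau a)/p_\wedge(\tau)$. With the remaining probability, read the sign $y$. Once $y$ has been read, including on that same query, answer $a$ with probability proportional to $p_y(\tau a)-p_\wedge(\tau a)$.

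By induction, history $\tau$ has probability $p_\wedge(\tau)$ with the sign unread, and $p_y(\tau)-p_\wedge(\tau)$ with the sign read. Indeed, the total mass that uses the second rule at the next query is $p_y(\tau)-\sum_ap_\wedge(\tau a)$, which is exactly the normalizing constant of that rule. The simulation is therefore exact.

Fix one block. The algorithm, together with all other blocks, is a randomized strategy for querying it. Stop this strategy after at most $\lfloor q\rfloor$ queries to the block. The probability that the sign is still unread is the sum, over final histories, of the smaller of their probabilities under $\mu_+$ and $\mu_-$. This is one minus the total variation distance, so it is at least $1-\eta$. Finally, at most $T/q$ blocks receive more than $q$ queries. ∎

## C Lower Bound under Bounded Depth (proof of Theorem 3)

*Proof.* For a large constant $C_1$, set
$$k=\left\lfloor C_1^{-1}\min\{d,\ H^2/(\epsilon^2\ell^4),\ Z/\ell^4\}\right\rfloor.$$

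Suppose first that $k\ge k_0$. Take $R,L,\eta$ as in Theorem 2, and let $\Delta=2\cdot10^5R^4\epsilon$. Then $L=O(\ell^4)$ and $\Delta=O(\ell^2\epsilon)$. For large $C_1$ and $k_0$, we have $2k\le d$ and $\Delta\le H/(2\sqrt k)\le H/48$. Apply Lemma 4 with
$$B=\min\{(A-1)A^{h-1},\ \lfloor Z/(CkL)\rfloor\}\ge1.$$
The CMDP of Theorem 2 then has at most $Z$ pairs, and we duplicate constraints to reach $d$. Since $kB\ge\min\{Z,A^h\kappa\}/(C\ell^4)$, the resulting lower bound is
$$\frac{kq}{200}\ge\frac{kB\eta^2H^3}{C\Delta^2}\ge\frac{\min\{Z,A^h\kappa\}H^3}{C\ell^{16}\epsilon^2}.$$

If $k<k_0$, then $\min\{Z,\kappa\}\le C\ell^4$, so $\min\{Z,A^h\kappa\}\le C\ell^4\min\{Z,A^h\}$. Use a single block from Lemma 4 with $\Delta=13\epsilon$, $\eta=1/2$ and $B=\min\{(A-1)A^{h-1},\lfloor Z/C\rfloor\}$. Start at its root, and give every constraint the function $1/2+f$ and threshold $H/2$. Then $\zeta^*=\pm13\epsilon$, and Lemma 4 gives the bound directly.

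For (a) and (b), note that all high blocks have value exactly $\Delta$, so $D(0)$ in (5) is a known constant. In both cases above, we therefore have two distributions on CMDPs that cannot be distinguished with advantage above $1/2$ within the stated budget. With probability $0.99$, their Slater constants lie within $\epsilon$ of two known centers, which are between $25\epsilon$ and $50\epsilon$ apart.

A common shift of the thresholds, which keeps them in $[0,H]$, moves both centers. Placing the lower center at $-2\epsilon$ proves (a). Placing it at $2\epsilon$ gives $\zeta^*\in[\epsilon,3\epsilon]$ or $\zeta^*\in[26\epsilon,53\epsilon]$, which proves (b). ∎

*Proof of Corollary 1.* Write $\mathrm{OPT}$ for the optimal constrained reward.

For the lower bound, take the instances of Theorem 3(b) with $Z-4$ pairs and accuracy $\epsilon'=8\epsilon\zeta/H$. With probability $0.99$, their Slater constant $\zeta_0$ lies in $[\epsilon',53\epsilon']\subseteq[0,2\zeta]$. Start in such an instance, with zero reward, with probability $1/2$. Otherwise start at a new root with two exits. The first has reward $1$ and all constraint rewards $1/2-2\zeta/H$ at every step. The second has reward $0$ and all constraint rewards $1/2+2\zeta/H$. Replace each threshold $b_i$ by $b_i/2+H/4$.

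If the first exit is chosen with probability $p$, the best attainable margin is $\zeta_0/2+\zeta(1-2p)$. Hence
$$\zeta^*=\zeta+\frac{\zeta_0}2\in[\zeta,2\zeta],\qquad\mathrm{OPT}=\frac H4+\frac{H\zeta_0}{8\zeta}.$$
An $\epsilon$-accurate estimate of $\mathrm{OPT}$ determines $\zeta_0$ within $\epsilon'$, so it distinguishes the two distributions.

For the upper bound, add the constraint $V_r^\pi(\rho)\ge b$, and let $\zeta(b)$ be the new Slater constant. Let $\pi_c$ attain the original one.

- If $b\le\mathrm{OPT}-\epsilon$, mix an optimal policy with $\pi_c$, giving $\pi_c$ weight $\epsilon/(2H)$. This shows $\zeta(b)\ge\epsilon\zeta/(2H)$.
- If $b\ge\mathrm{OPT}+\epsilon$, then $\zeta(b)<-\epsilon\zeta/(4H)$. Otherwise, mixing a policy attaining $\zeta(b)$ with $\pi_c$, at weight $\epsilon/(4H)$, would give a feasible policy with reward at least $\mathrm{OPT}+\epsilon/2$.

Bisection on $b$, using Theorem 1 with accuracy $\epsilon\zeta/(4H)$ and amplified confidence, thus finds $\mathrm{OPT}$ within $2\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

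**Lemma 4 (An explicit hard pair).** *Let $1\le h\le H$, $1\le B\le(A-1)A^{h-1}$, $0<\Delta\le H/48$ and $\eta\in(0,1)$. There is a $(\Delta,q,\eta)$-hard pair with $q=\eta^2BH^3/(C\Delta^2)$. Its blocks have $O(B)$ pairs, at most $h-1$ decisions after the root, and values exactly $\pm\Delta$.*

*Proof.* Let $h'\le h$ be the least positive integer with $(A-1)A^{h'-1}\ge B$. Build a deterministic zero-reward tree with $\lceil B/A^{h'-j}\rceil$ nodes at depth $j=1,\dots,h'$. It has $B$ leaves and $O(B)$ edges, and its root needs at most $A-1$ actions.

Leaf $j$ has one action, with reward zero. It stays in place with probability $\gamma$. With probabilities $(1-\gamma)(1\pm\xi_j)/2$, it moves to absorbing states with rewards $\pm1/2$. The value of the root is
$$\gamma^{h'}\frac\gamma{1+\gamma}\cdot\frac H2\max_j\xi_j.$$
Since $\gamma^{h'}\ge\gamma^H\ge1/4$, the coefficient of $\max_j\xi_j$ is at least $H/24$. Choose $\xi\le24\Delta/H\le1/2$ so that this coefficient times $\xi$ equals $\Delta$. Under $\mu_-$, all leaves have $\xi_j=-\xi$. Under $\mu_+$, one uniformly random leaf has $\xi_j=\xi$ instead.

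A query to the changed leaf contributes relative entropy
$$(1-\gamma)\,\xi\log\frac{1+\xi}{1-\xi}\le\frac{3\xi^2}H.$$
Under $\mu_-$, the expected numbers of queries to the leaves sum to at most $q$. The chain rule, Pinsker's inequality and Jensen's inequality bound the advantage by $\sqrt{3\xi^2q/(2HB)}$. This is at most $\eta$ for the stated $q$. ∎

## D Bounds under Unbounded Depth (proof of Theorem 4)

*Proof.* **Lower bound.** We may assume $\mathcal N(1,\epsilon)>0$. Budgets are integers, and an algorithm can be chosen separately for each value of the known data. Hence there are fixed state and action sets, a function $c$ and a distribution $\rho$ for which estimating $V_c^*(\rho)$ within $\epsilon$, over all kernels, requires $\mathcal N(1,\epsilon)$ queries. Take $\eta$ from Theorem 2, and set
$$q=\frac{\eta^2\mathcal N(1,\epsilon)}{C\log^2(2H/\epsilon)}.$$

For $b\in[0,H]$, call a kernel *high* if $V_c^*(\rho)\ge b+\epsilon/2$, and *low* if $V_c^*(\rho)\le b-\epsilon/2$. We claim that, for some $b$, there are finitely supported distributions on high and low kernels against which every $q$-query test has advantage at most $\eta$.

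Suppose not. There are finitely many deterministic $q$-query tests. For each $b$ with both classes nonempty, the minimax theorem then gives a randomized test whose acceptance probability on every high kernel exceeds that on every low kernel by at least $\eta$. Repeating it $O(\eta^{-2}\log(2H/\epsilon))$ times separates the classes with error probability at most $\epsilon/(20H)$. If a class is empty, no queries are needed.

Now $\lceil\log_2(H/\epsilon)\rceil$ steps of bisection on $b$ estimate $V_c^*(\rho)$ within $\epsilon$ with probability $9/10$. For large $C$, this uses fewer than $\mathcal N(1,\epsilon)$ queries, which is a contradiction.

For this $b$, use the reward $f=(c-b/H)/2$, and prepend a root whose single zero-reward action leads to $\rho$. The root has value $\gamma(V_c^*(\rho)-b)/2$. We obtain an $(\epsilon/8,q,\eta)$-hard pair, and $\epsilon/8\le H/(2\sqrt k)$ by assumption. Theorem 2 with $h=\infty$ gives the bound, since $R^4=O(\log^2k)$ and $\eta^{-2}=O(\log^8k)$.

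**Upper bound.** Let $\epsilon_0=\epsilon/5$. A single-constraint estimator can estimate $Q_f^*(s,a)$ by adding a start state whose only action copies $(s,a)$.

For $\lambda\in\Sigma_d$, define a policy $\pi_\lambda$ as follows. At each visited state, estimate $Q_{\lambda^\top\mathbf c}^*(s,a)$ for every action from fresh samples, and act greedily. Using medians of $O(\log(AH^2/\epsilon))$ runs, all these estimates have error at most $\epsilon_0/H$, except with probability $\epsilon_0/H^2$. The expected gap $V^*(s)-Q^*(s,a)$ is then at most $3\epsilon_0/H$ at every state. So $\pi_\lambda$ is $3\epsilon_0$-optimal for $\lambda^\top\mathbf c$.

Run multiplicative weights (Freund and Schapire, 1999) on $\Sigma_d$ for $T=\lceil CH^2\log(2d)/\epsilon^2\rceil$ rounds. In round $t$, simulate $\pi_{\lambda_t}$ for $\lceil H\log(H/\epsilon_0)\rceil$ steps. Use as the loss the vector $G_t\in[-H,H]^d$ of discounted constraint sums minus $\mathbf b$. Its conditional mean is within $\epsilon_0$ of $V_{\mathbf c}^{\pi_{\lambda_t}}(\rho)-\mathbf b$ in each coordinate. Output
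$$\hat\zeta=\frac1T\sum_t\lambda_t^\top G_t.$$

The regret bound gives $\hat\zeta\le\min_iT^{-1}\sum_tG_{t,i}+\epsilon_0$. By Azuma's inequality, with probability $9/10$, $\hat\zeta$ and these $d$ averages are each within $\epsilon_0$ of the averages of their conditional means. Let $\bar\pi$ be the uniform mixture of the policies $\pi_{\lambda_t}$. On this event,
$$\zeta^*-5\epsilon_0\le\frac1T\sum_tg(\lambda_t)-5\epsilon_0\le\hat\zeta\le\min_i\{V_{c_i}^{\bar\pi}(\rho)-b_i\}+3\epsilon_0\le\zeta^*+3\epsilon_0.$$
Multiplying the number of rounds, the trajectory length and the cost per step gives the stated bound. ∎
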